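\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lup}{\overline{\Lambda}}
\newcommand{\Llo}{\underline{\Lambda}}
\newcommand{\eup}{\overline{\varepsilon}_n}
\newcommand{\elo}{\underline{\varepsilon}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\begin{document}

\title[Flat priors for a dispersion coefficient]{A phase transition for flat priors in non-parametric Bayesian estimation of the dispersion coefficient of a stochastic differential equation}
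\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the uniform prior on a H\"older ball of smoothness $\beta=k+\gamma,$ with $k$ an integer and $0<\gamma\leq 1,$ as a prior for the logarithm of a deterministic dispersion coefficient. The ball is discretised by splines on any regular grid that is asymptotically finer than the statistically optimal one. We prove that the posterior contracts at the minimax $L_2$-rate, uniformly over the ball (over a smaller concentric ball when $\beta\geq1$), if and only if $\gamma<1/2.$ For $\gamma>1/2$ we find the exact worst-case rate. As the grid is refined, the prior collapses onto polynomials if $\gamma\geq 1/2,$ whereas for $\gamma<1/2$ each of its weak limit points has the whole ball as its support.
\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Consider the stochastic differential equation
\begin{equation}
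\label{sde}
dX_t=s(t)dW_t,\quad X_0=0,\quad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion and the dispersion coefficient $s$ is deterministic and positive. We observe $X^{(n)}=(X_{1/n},X_{2/n},\ldots,X_1),$ generated under an unknown $s=s_0.$ The increments $Y_i=X_{i/n}-X_{(i-1)/n}$ are independent and Gaussian, so that the likelihood is
\begin{equation*}
L_n(s)=\prod_{i=1}^n\frac{1}{\sqrt{2\pi v_i(s)}}\exp\left(-\frac{Y_i^2}{2v_i(s)}\right),\qquad v_i(s)=\int_{(i-1)/n}^{i/n}s^2(u)du.
\end{equation*}
A prior $\Pi$ on a class $\mathcal{X}$ of dispersion coefficients leads to the posterior $\Pi(ds|X^{(n)})\propto L_n(s)\Pi(ds).$ The posterior is said to contract at the rate $\varepsilon_n$ if, for some constant $M,$ the mass it gives to $\{s:\|s-s_0\|_2>M\varepsilon_n\}$ tends to zero in probability. For a class of smoothness $\beta$ the benchmark is the minimax rate $\varepsilon_n^*=n^{-\beta/(2\beta+1)},$ cf.\ \cite{hoffmann97}.

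\cite{gugu16} obtained the rate $n^{-1/3}\log n$ for a class $\mathcal{X}$ of functions with uniformly bounded derivatives. Their theorem applies to any prior on $\mathcal{X}$ that satisfies a prior mass condition of the form
\begin{equation}
\label{priorC}
\Pi(s:\|s-s_0\|_\infty<\varepsilon_n)\gtrsim e^{-Cn\varepsilon_n^2}.
\end{equation}
For an example they point to the uniform distributions on finite approximating sets of \cite{ghosal97} and \cite{ghosal00}. Those priors grew out of the search for a non-informative prior on a function class, cf.\ also \cite{dembski90}. They are uniform only down to a resolution chosen by the statistician, who has to match it to $n$ or equip it with a hyperprior. The number of bins plays the same role in \cite{gugu20}, where a histogram prior is shown to attain the rate $\varepsilon_n^*$ for $\beta\leq 1.$

We ask whether this choice can be dispensed with. Suppose that all we know is that $\log s_0$ lies in a H\"older ball. The obvious non-informative procedure is to discretise the ball on a very fine grid, say the observation grid, and to use the uniform distribution on the resulting polytope. Does this flat prior satisfy \eqref{priorC}, and does its posterior contract at the optimal rate?

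There are good reasons to expect a negative answer. The volume of a high-dimensional convex body tends to sit in a very small part of it, so that replacing a constraint with a flat prior can add a great deal of unintended information; see \cite{stark15}. \cite{lassas04} showed that total variation priors change their nature when the grid is refined, and \citet[Appendix F]{neykov25} gives an ellipsoid for which the posterior mean under the flat prior is polynomially suboptimal.

We show that the answer depends on the fractional part of the smoothness. Write $\beta=k+\gamma,$ with $k$ an integer and $0<\gamma\leq1.$ The flat prior on a fine grid attains the minimax rate if and only if $\gamma<1/2.$ Here rates are understood in the worst case over the ball when $\beta<1,$ and over a smaller concentric ball when $\beta\geq1.$ For instance, if $\beta<1$ and the grid is the observation grid, the rate is $n^{-\beta/(2\beta+1)}$ for $\beta<1/2$ and $n^{-\beta(1-\beta)}$ for $\beta>1/2,$ while for $\beta=1/2$ it is no better than $(n^{-1}\log\log n)^{1/4}.$ When $\gamma<1/2$ one can even let the mesh tend to zero, along a subsequence, before seeing the data. This produces a prior on the infinite-dimensional ball that does not depend on $n$ and attains the minimax rate.

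Section \ref{result} states the results, and Section \ref{discussion} comments on them and on related work. Section \ref{proof} contains the proofs of the theorems. These rest on six lemmas, which are proved in the Appendix.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L_2$-norm and the supremum norm, and $a\wedge b$ for the minimum of $a$ and $b.$ The letters $c$ and $C$ stand for positive constants that may change from line to line. Unless stated otherwise, constants depend only on the numbers $\beta,$ $B$ and $\rho$ introduced below. The relation $a\lesssim b$ means $a\leq Cb,$ and $a\asymp b$ means $a\lesssim b\lesssim a.$

\section{Main theorems}
\label{result}

We begin with the parameter class and the prior. Fix $B>0$ and $\beta=k+\gamma,$ where $k\in\{0,1,\ldots\}$ and $0<\gamma\leq1.$

\begin{defin}
\label{class}
Let $\HH$ be the set of functions $f\in C^k[0,1],$ such that
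\begin{equation*}
\max_{0\leq j\leq k}|f^{(j)}(0)|\leq B,\qquad |f^{(k)}(u)-f^{(k)}(v)|\leq B|u-v|^\gamma\quad\text{for all }u,v\in[0,1],
\end{equation*}
and let $\mathcal{X}=\{e^f:f\in\HH\}.$
\end{defin}

\begin{defin}
\label{flat}
For an integer $N\geq1,$ let $\mathcal{S}_N$ be the $(N+k+1)$-dimensional space of splines $f\in C^k[0,1],$ for which $f^{(k)}$ is affine on each interval $[(i-1)/N,i/N].$ The flat prior $\Pi_N$ is the normalised Lebesgue measure on $\HH_N=\HH\cap\mathcal{S}_N.$
\end{defin}

We always write $s=e^f$ and $s_0=e^{f_0},$ regard a prior on $\HH$ also as a prior on $\mathcal{X},$ and denote by $\E_f$ the expectation in the model \eqref{sde} with $s=e^f.$ Since $\HH$ is uniformly bounded, $\|s-s_0\|_2\asymp\|f-f_0\|_2,$ and likewise for the supremum norm.

\begin{rem}
The logarithmic scale is the natural one for a flat prior. In the parametric submodel $\HH_N,$ the Fisher information divided by $n$ converges to the quadratic form $g\mapsto2\|g\|_2^2,$ which does not depend on $f.$ In this sense $\Pi_N$ is the Jeffreys prior of that submodel. \qed
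\end{rem}

\begin{assump}
\label{standing}
Assume that
\begin{enumerate}[(a)]
\item $f_0\in\HH_0,$ where $\HH_0=\HH$ if $\beta<1,$ and $\HH_0=\rho\HH$ for an arbitrary fixed $\rho\in(0,1)$ if $\beta\geq1,$
\item the grid size $N=N_n$ satisfies $R_n:=N_n n^{-1/(2\beta+1)}\geq1.$
\end{enumerate}
\end{assump}

The number $R_n$ tells how much finer the grid is than one that balances bias and variance. We place no upper bound on it. For $R\geq1$ define
\begin{equation*}
\Llo(R)=\begin{cases}1,&\gamma<1/2,\\ \log\log(16R),&\gamma=1/2,\\ R^{2\gamma-1},&\gamma>1/2,\end{cases}
\qquad
\Lup(R)=\begin{cases}1,&\gamma<1/2,\\ \log^2(eR),&\gamma=1/2,\\ R^{2\gamma-1},&\gamma>1/2,\end{cases}
\end{equation*}
and set
\begin{equation*}
\elo=1\wedge\left\{\varepsilon_n^*\,\Llo(R_n)^{\beta/(2k+2)}\right\},\qquad \eup=1\wedge\left\{\varepsilon_n^*\,\Lup(R_n)^{\beta/(2k+2)}\right\}.
\end{equation*}

\begin{thm}
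\label{mainthm}
Let Assumption \ref{standing} hold.
\begin{enumerate}[(i)]
\item For a sufficiently large constant $M,$
\begin{equation*}
\sup_{f_0\in\HH_0}\E_{f_0}\Pi_{N_n}\left(\|s-s_0\|_2>M\eup\,\middle|\,X^{(n)}\right)\rightarrow0.
\end{equation*}
\item If $\gamma\geq1/2$ and $R_n\rightarrow\infty,$ there are $c>0$ and functions $f_{0,n}\in\HH_0,$ such that
\begin{equation*}
\E_{f_{0,n}}\Pi_{N_n}\left(\|s-e^{f_{0,n}}\|_2\leq c\,\elo\,\middle|\,X^{(n)}\right)\rightarrow0.
\end{equation*}
\end{enumerate}
In particular, when $R_n\rightarrow\infty,$ the posterior contracts at the rate $\varepsilon_n^*$ uniformly over $\HH_0$ if and only if $\gamma<1/2.$
\end{thm}

\begin{rem}
For $\gamma>1/2$ the two bounds coincide and equal $1\wedge(N_n^{2\gamma-1}/n)^{\beta/(2k+2)}.$ Thus for integer $\beta$ the flat prior on the observation grid is not even uniformly consistent. This includes the smoothness $\beta=1$ considered in \cite{gugu16}. \qed
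\end{rem}

Theorem \ref{mainthm} is derived from the following bounds on the distribution of volume in the polytope $\HH_N.$ They involve no statistical model.

\begin{thm}
\label{massthm}
There are constants $c,C>0,$ such that the following holds for all $N\geq1$ and $h\in[1/N,1].$
\begin{enumerate}[(i)]
\item For every $f_0\in\HH_0,$
\begin{equation*}
\Pi_N\left(\|f-f_0\|_\infty\leq Ch^\beta\right)\geq\exp\left(-C\,\Lup(Nh)/h\right).
\end{equation*}
\item If $\gamma\geq1/2$ and $1/h$ is an integer, there is $f_0\in\HH_0$ with $\|f_0\|_\infty\leq Ch^\beta$ and
\begin{equation*}
\Pi_N\left(\|f-f_0\|_2\leq ch^\beta\right)\leq\exp\left(-c\,\Llo(Nh)/h\right).
\end{equation*}
\end{enumerate}
\end{thm}

Finally we let $N\rightarrow\infty.$ The set $\HH$ is compact in $C[0,1],$ so the sequence $\Pi_N$ has weak limit points.

\begin{thm}
\label{limitthm}
\begin{enumerate}[(i)]
\item Let $\gamma<1/2,$ and let $\Pi_\infty$ be any weak limit point of $\Pi_N.$ Then the support of $\Pi_\infty$ is $\HH,$ and for all $f_0\in\HH_0$ and $0<\varepsilon\leq c,$
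\begin{equation}
\label{uniform}
e^{-C\varepsilon^{-1/\beta}}\leq\Pi_\infty(\|f-f_0\|_\infty\leq\varepsilon)\leq\Pi_\infty(\|f-f_0\|_2\leq\varepsilon)\leq e^{-c\varepsilon^{-1/\beta}}.
\end{equation}
Moreover, for a sufficiently large constant $M,$
\begin{equation*}
\inf_{f_0\in\HH_0}\E_{f_0}\Pi_\infty\left(\varepsilon_n^*/M\leq\|s-s_0\|_2\leq M\varepsilon_n^*\,\middle|\,X^{(n)}\right)\rightarrow1.
\end{equation*}
\item Let $\gamma\geq1/2.$ Then $\Pi_N$ converges weakly to the law of $\sum_{j=0}^k\theta_jt^j/j!,$ where the $\theta_j$ are independent and uniform on $[-B,B].$ If $\Llo(N_n)/n\rightarrow\infty,$ the posterior under $\Pi_{N_n}$ is inconsistent at every fixed $f_0\in\HH$ that is not a polynomial of degree at most $k.$
\end{enumerate}
\end{thm}

\section{Discussion}
\label{discussion}

The metric entropy of $\HH$ is of order $\varepsilon^{-1/\beta}.$ By \eqref{uniform}, minus the logarithm of the mass of every $\varepsilon$-ball centred in $\HH_0$ has this same order. In this logarithmic sense $\Pi_\infty$ is a uniform distribution on an infinite-dimensional set, and it is obtained from Lebesgue measure alone. The positive results cover all $\beta<1/2,$ which is the range of smoothness reported for financial log-volatility by \cite{gatheral18}.

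The threshold has a simple heuristic explanation. Let $k=0.$ If only the constraints between neighbouring knots were imposed, a draw from the flat prior would be a random walk with $N$ steps of size $N^{-\gamma},$ and hence with range $N^{1/2-\gamma}.$ For $\gamma>1/2$ this range vanishes. For $\gamma<1/2$ it diverges, and the walk has to be held back by the H\"older constraints at all larger scales. The main difficulty is to show that these constraints, of which there are of the order of $N^2,$ do not make the path more rigid than necessary.

Metric entropy does not detect the transition. If a H\"older ball is defined through wavelet coefficients, it is a product of intervals. Its flat prior is then the uniform wavelet series studied by \cite{gine11}, for which no threshold appears. The ball of Definition \ref{class} has no such product structure when $\gamma<1,$ and we know of no earlier contraction result for its flat prior on fine grids. The model \eqref{sde} enters the proof of Theorem \ref{mainthm} only through the inequalities \eqref{affinity} and \eqref{chisq} below. The theorem therefore also holds, with $f$ as the signal, for Gaussian regression on a regular grid and for the white noise model.

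The passage from prior mass to contraction follows \cite{ghosal00} and \cite{ghosal07}, and for lower bounds \cite{castillo08}. The new work lies in Theorem \ref{massthm}. For its first part we shift a random path by an amount that is damped near almost active constraints, and we pay only for the second order term of the Jacobian. This idea comes from the Mermin--Wagner arguments for hard-core models of \cite{richthammer07} and \cite{milos15}. The latter paper treats nearest-neighbour constraints and uses reflection positivity. Here constraints act at every scale, and we control them by convexity. For the second part we use the FKG inequality, and at $\gamma=1/2$ a covariance comparison in the manner of \cite{newman80}.

Three questions remain open. At $\gamma=1/2$ we prove that the minimax rate is lost, but our bounds on the size of the loss do not match. For $\gamma<1/2$ we do not prove that the limit point $\Pi_\infty$ is unique. For $\beta\geq1$ our upper bounds do not cover true functions that approach the boundary of $\HH.$

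\section{Proofs of the theorems}
\label{proof}

Multiplication by $1/B$ maps the flat prior of radius $B$ to that of radius one. In all statements that concern only the prior, including those in the Appendix, we therefore take $B=1.$

A spline $f\in\mathcal{S}_N$ has the coordinates
\begin{equation*}
\theta_j=f^{(j)}(0),\quad0\leq j\leq k,\qquad x_i=N^\gamma\left\{f^{(k)}\left(\tfrac iN\right)-f^{(k)}\left(\tfrac{i-1}N\right)\right\},\quad1\leq i\leq N.
\end{equation*}
We write $f=P_\theta+F_x,$ where $P_\theta(t)=\sum_j\theta_jt^j/j!.$ The letter $I$ denotes a set of consecutive integers in $\{1,\ldots,N\},$ called an interval, and $x(I)=\sum_{i\in I}x_i.$ For an integer $1\leq R\leq N$ let
\begin{equation*}
K_R=\left\{x\in\mathbb{R}^N:|x(I)|\leq|I|^\gamma\text{ whenever }|I|\leq R\right\},
\end{equation*}
and let $\mu_R$ be the uniform distribution on this symmetric convex body.

If $U$ is uniform on $[0,1)$ and $u\leq v,$ linear interpolation gives
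\begin{equation}
\label{interp}
f^{(k)}(v)-f^{(k)}(u)=N^{-\gamma}\,\E_U\, x(I_U),\qquad I_U=\{\lfloor Nu+U\rfloor+1,\ldots,\lfloor Nv+U\rfloor\}.
\end{equation}
Here $|I_U|\leq\lceil N(v-u)\rceil$ and $\E_U|I_U|=N(v-u).$ By Jensen's inequality,
\begin{equation}
\label{localholder}
|F_x^{(k)}(u)-F_x^{(k)}(v)|\leq|u-v|^\gamma\qquad\text{for }x\in K_R\text{ and }|u-v|\leq R/N.
\end{equation}
In particular, $\HH_N$ corresponds to $[-1,1]^{k+1}\times K_N.$ Under $\Pi_N$ the vectors $\theta$ and $x$ are thus independent, and $x$ has the law $\mu_N.$

Lemmas \ref{convexity} and \ref{covering}, applied to the symmetric body $\HH_N,$ give the centred estimate
\begin{equation}
\label{centred}
\Pi_N(\|f\|_\infty\leq h^\beta)\geq e^{-C/h},\qquad0<h\leq1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{massthm}(i)]
We may assume that $h$ is below a small constant, since otherwise the ball contains $\HH$ for large $C.$ On decreasing $h$ by a factor of at most two, we may also assume that $R=Nh$ is an integer.

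Let $\gamma<1.$ Take $\alpha$ from Lemma \ref{tilt}, and for this $\alpha$ take $\eta$ and the spline $\phi$ from Lemma \ref{approx}. Write $\phi=P_\vartheta+F_a.$ In coordinates, Lemma \ref{approx} says that $\|\vartheta\|_\infty\leq1,$ that $\|a\|_\infty\leq\alpha R^{\gamma-1},$ and that
\begin{equation}
\label{slack}
|a(I)|\leq|I|^\gamma-2\eta R^\gamma\qquad\text{for }|I|\geq R.
\end{equation}
By Lemma \ref{tilt} there is a probability measure $\nu$ with mean $a$ and $\KL(\nu|\mu_R)\leq C\Lup(R)/h.$ Let $p(x)=\|F_x\|_{(h)},$ with the norm defined in Lemma \ref{covering}. By that lemma and \eqref{localholder}, $K_R$ can be partitioned into at most $e^{C/h}$ sets of $p$-diameter at most $\eta.$ Lemma \ref{convexity} now shows that the set $A=\{x\in K_R:p(x-a)\leq\eta\}$ satisfies
\begin{equation*}
\mu_R(A)\geq\exp\left(-C\,\Lup(R)/h\right).
\end{equation*}
For $x\in A$ and any $I$ we have $|x(I)-a(I)|\leq2\eta R^\gamma.$ In view of \eqref{slack}, $x$ then satisfies the constraints with $|I|>R$ as well. Hence $A\subset K_N\subset K_R,$ and so $\mu_N(A)\geq\mu_R(A).$

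The event $\|\theta-\vartheta\|_\infty\leq h^\beta$ is independent of $x$ and has probability at least $(h^\beta/2)^{k+1}\geq e^{-C/h}.$ If it occurs and $x\in A,$ then $\|f-\phi\|_\infty\lesssim h^\beta.$ As $\|\phi-f_0\|_\infty\lesssim h^\beta,$ the claim follows.

Let $\gamma=1,$ and take $\phi\in\rho'\HH_N$ from Lemma \ref{approx}. The set $\phi+(1-\rho')\{f\in\HH_N:\|f\|_\infty\leq h^\beta\}$ lies in $\HH_N$ and within distance $Ch^\beta$ of $f_0.$ By \eqref{centred} its mass is at least $(1-\rho')^{N+k+1}e^{-C/h}\geq e^{-CN}.$ This suffices, because $\Lup(Nh)/h=N.$
\end{proof}

The next two proofs use a family of bumps. Fix a non-zero $\chi\in C^\infty(\mathbb{R})$ with support in $(0,1)$ and put $\psi=\chi^{(k+1)}.$ For an integer $m=1/h,$ for $b=0,\ldots,m-1$ and $\sigma\in\{-1,1\}^m,$ let
\begin{equation*}
\psi_b(t)=h^\beta\psi(t/h-b),\qquad f_\sigma=\sum_b\sigma_b\psi_b,\qquad\ell_b(f)=\frac{\int_0^1f\psi_b}{\|\psi_b\|_2^2}.
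\end{equation*}
After multiplying $\chi$ by a small constant, $f_\sigma\in\HH_0$ for all $m$ and $\sigma.$ We have $\|f_\sigma\|_\infty\lesssim h^\beta$ and $\ell_b(f_\sigma)=\sigma_b.$ A direct bound and Bessel's inequality give
\begin{equation}
\label{bessel}
|\ell_b(f)|\lesssim h^{-\beta}\|f\|_\infty,\qquad\frac1m\sum_b\ell_b(f)^2\lesssim h^{-2\beta}\|f\|_2^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{massthm}(ii)]
Integrating by parts $k$ times and using $\int\chi'=0,$ we get
\begin{equation*}
\ell_b(f)=\frac{(-1)^k}{\|\psi\|_2^2\,h^\gamma}\int_0^1\left\{f^{(k)}(hb+ht)-f^{(k)}(hb)\right\}\chi'(t)dt.
\end{equation*}
Let $R=Nh.$ By \eqref{interp}, $\ell_b(f)$ is a linear combination of the variables $R^{-\gamma}x(I)$ with $|I|\leq2R,$ and the absolute values of the coefficients have a bounded sum. By Lemma \ref{variance} and Minkowski's inequality, the variance of $\ell_b$ is at most $\tau=C/\Llo(R)$ under every exponential tilt of $\mu_N.$

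Consequently the function $\Psi(z)=\log\int\exp(\sum_bz_b\ell_b)d\Pi_N$ satisfies $\partial^2\Psi/\partial z_b^2\leq\tau$ on all of $\mathbb{R}^m.$ With $e_b$ the unit vectors, it follows that
\begin{equation*}
\Psi(z+te_b)\wedge\Psi(z-te_b)\leq\Psi(z)+\tau t^2/2.
\end{equation*}
Take $t=1/(2\tau).$ Starting from $\Psi(0)=0$ and choosing one sign at a time, we find $\sigma$ with $\Psi(t\sigma)\leq m\tau t^2/2.$ Markov's inequality then gives
\begin{equation*}
\Pi_N\left(\sum_b\sigma_b\ell_b(f)\geq\frac m2\right)\leq\exp\left(-\frac m{8\tau}\right).
\end{equation*}
By \eqref{bessel} applied to $f-f_\sigma,$ this event contains $\{\|f-f_\sigma\|_2\leq ch^\beta\}$ for small $c.$ We can thus take $f_0=f_\sigma.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Let $p_f$ be the density of $(Y_1,\ldots,Y_n)$ under $s=e^f,$ and put $\bar f_i=\frac12\log(nv_i(e^f)).$ For $f,g\in\HH$ we have $|\bar f_i-\bar g_i|\leq\|f-g\|_\infty.$ Moreover, $\bar f_i$ is a value of $f$ on $[(i-1)/n,i/n],$ where $f$ oscillates by at most $Cn^{-(\beta\wedge1)}\leq C\varepsilon_n^*.$ For centred normal densities $q_1,q_2$ whose standard deviations have the ratio $e^d,$
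\begin{equation*}
\int\sqrt{q_1q_2}=(\cosh d)^{-1/2},\qquad\int\frac{q_1^2}{q_2}=\left\{1-(e^{2d}-1)^2\right\}^{-1/2},
\end{equation*}
the latter provided $e^{2d}<2.$ Multiplying over $i,$ we obtain for $f,g\in\HH$ that
\begin{align}
\int\sqrt{p_fp_g}&\leq\exp\left(-cn\|f-g\|_2^2+Cn(\varepsilon_n^*)^2\right),\label{affinity}\\
\int p_f^2/p_g&\leq\exp\left(Cn\|f-g\|_\infty^2\right)\qquad\text{if }\|f-g\|_\infty\leq1/4.\label{chisq}
\end{align}

Let $\Pi$ be a prior on $\HH,$ let $\delta\leq1/4,$ and suppose that $V=\{\|f-f_0\|_\infty\leq\delta\}$ has positive mass. Put $D_n=\int(p_f/p_{f_0})\Pi(df).$ Jensen's inequality and \eqref{chisq} give $\E_{f_0}D_n^{-1}\leq e^{Cn\delta^2}/\Pi(V).$ Hence $D_n\geq\Pi(V)e^{-(C+1)n\delta^2}$ outside an event of probability at most $e^{-n\delta^2}.$ By Fubini's theorem, for every measurable $A\subset\HH$ and every test $\varphi,$
\begin{equation}
\label{basic}
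\E_{f_0}\Pi(A|X^{(n)})\leq\E_{f_0}\varphi+e^{-n\delta^2}+\frac{e^{Cn\delta^2}}{\Pi(V)}\int_A\E_f(1-\varphi)\,\Pi(df).
\end{equation}

(i) Write $\varepsilon=\eup$ and $A=\{f\in\HH:\|f-f_0\|_2>M\varepsilon\}.$ We may assume that $\varepsilon$ is below a small constant, since otherwise $A$ is empty for large $M.$ Then $h=\varepsilon^{1/\beta}$ equals $Hn^{-1/(2\beta+1)}$ with $H=\Lup(R_n)^{1/(2k+2)}\geq1,$ and $Nh=R_nH\geq1.$ In each of the three cases,
\begin{equation*}
\Lup(R_nH)\leq4H^{2\beta+1}=4nh^{2\beta+1};
\end{equation*}
for $\gamma=1/2$ this uses $H\leq R_n.$ Theorem \ref{massthm}(i) therefore gives $\Pi_N(V)\geq e^{-Cn\varepsilon^2}$ for $\delta=C\varepsilon.$

By Lemma \ref{covering}, $A$ is covered by at most $e^{C/h}\leq e^{Cn\varepsilon^2}$ supremum norm balls of radius $\varepsilon$ with centres $g\in A.$ Let $\varphi_g=1\{p_g\geq p_{f_0}\}$ and $\varphi=\max_g\varphi_g.$ Both $\E_{f_0}\varphi_g$ and $\E_g(1-\varphi_g)$ are at most $\int\sqrt{p_gp_{f_0}}.$ For $f$ in the ball around $g,$ the Cauchy--Schwarz inequality gives $\{\E_f(1-\varphi_g)\}^2\leq\E_g(1-\varphi_g)\int p_f^2/p_g.$ By \eqref{affinity} and \eqref{chisq}, both $\E_{f_0}\varphi$ and $\sup_{f\in A}\E_f(1-\varphi)$ are thus at most $\exp(-(cM^2-C)n\varepsilon^2).$ Since $n\varepsilon^2\rightarrow\infty,$ for large $M$ the right-hand side of \eqref{basic} tends to zero uniformly in $f_0\in\HH_0.$

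(ii) Let $\zeta\in(0,1)$ be a small constant and define $h$ by $1/h=\lceil\zeta^{-1}\elo^{-1/\beta}\rceil.$ The number $H=hn^{1/(2\beta+1)}$ tends to infinity and satisfies $H^{2k+2}\leq\zeta\Llo(R_n).$ For large $n$ we therefore have $Nh=R_nH\geq1$ and
\begin{equation*}
1\leq nh^{2\beta+1}=H^{2k+2}H^{2\gamma-1}\leq\zeta\,\Llo(Nh).
\end{equation*}
Let $f_{0,n}$ be the function from Theorem \ref{massthm}(ii), and let $A$ be the $L_2$-ball appearing there. Then $\Pi_N(A)\leq\exp(-cnh^{2\beta}/\zeta).$ For $\delta=Ch^\beta,$ which is at most $1/4$ if $\zeta$ is small, the set $V$ contains $\{\|f\|_\infty\leq h^\beta\}.$ So $\Pi_N(V)\geq e^{-C/h}\geq e^{-Cnh^{2\beta}}$ by \eqref{centred}. Now \eqref{basic} with $\varphi=0$ yields
\begin{equation*}
\E_{f_{0,n}}\Pi_N(A|X^{(n)})\leq e^{-n\delta^2}+\exp\left((C-c/\zeta)nh^{2\beta}\right),
\end{equation*}
where $c$ and $C$ do not depend on $\zeta.$ For small $\zeta$ this tends to zero, since $nh^{2\beta}\geq H^{2\beta+1}\rightarrow\infty.$ As $h^\beta\asymp\elo,$ part (ii) follows.

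The last assertion holds because $\eup=\varepsilon_n^*$ for $\gamma<1/2,$ whereas $\elo/\varepsilon_n^*\rightarrow\infty$ for $\gamma\geq1/2.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{limitthm}]
(i) The bound in Theorem \ref{massthm}(i) does not depend on $N.$ The portmanteau theorem for closed sets therefore gives the first inequality in \eqref{uniform}. Since $\rho<1$ is arbitrary, the support of $\Pi_\infty$ is $\HH.$

For the last inequality fix $m=1/h,$ let $N$ be large, and write $\ell=(\ell_b)_b.$ Apply Theorem \ref{massthm}(i) at $f_\sigma,$ with a small multiple of $h$ in place of $h.$ By \eqref{bessel}, each of the sets
\begin{equation*}
O_\sigma=\{z\in\mathbb{R}^m:\sigma_bz_b\geq1/2\text{ for all }b\}
\end{equation*}
satisfies $\Pi_N(\ell\in O_\sigma)\geq e^{-C_0m}$ for some constant $C_0.$ A convex set that meets every $O_\sigma$ contains $[-1/2,1/2]^m.$ Indeed, the convex hull of one point from each $O_\sigma$ has support function at least $u\mapsto\frac12\sum_b|u_b|.$ In particular, $\ell$ maps $\mathcal{S}_N$ onto $\mathbb{R}^m.$ Marginals of log-concave densities are log-concave \citep{prekopa73}, so under $\Pi_N$ the vector $\ell$ has an even log-concave density $q,$ which is maximal at zero.

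We bound $q(0)$ by a standard level set estimate. Let $C_1=C_0+1$ and $E=\{q\geq e^{-2C_1m}q(0)\}.$ Since $\sqrt{q(0)q(z)}\leq q(z/2),$
\begin{equation*}
\int_{E^c}q\leq e^{-C_1m}\int\sqrt{q(0)q(z)}\,dz\leq2^me^{-C_1m}<e^{-C_0m}.
\end{equation*}
The convex set $E$ thus meets every $O_\sigma$ and contains a cube of volume one. Hence $q(0)\leq e^{2C_1m}.$ By \eqref{bessel}, $\ell$ maps any $L_2$-ball of radius $\eta h^\beta$ into a Euclidean ball of radius $C\eta\sqrt m,$ whose volume is at most $(C\eta)^m.$ For a small constant $\eta,$ every such $L_2$-ball therefore has $\Pi_N$-mass at most $e^{-m}.$ For open balls this bound passes to $\Pi_\infty.$ Taking $m=\lfloor(\eta/(2\varepsilon))^{1/\beta}\rfloor$ completes the proof of \eqref{uniform}.

The proof of Theorem \ref{mainthm}(i), with \eqref{uniform} as the prior mass bound, shows that the posterior mass outside radius $M\varepsilon_n^*$ vanishes. The ball of radius $\varepsilon_n^*/M$ has prior mass at most $\exp(-cM^{1/\beta}n(\varepsilon_n^*)^2).$ For large $M$ its posterior mass vanishes too, by \eqref{basic} with $\varphi=0$ and $\delta=\varepsilon_n^*.$

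(ii) For fixed $t,$ the variable $F_x^{(k)}(t)$ has mean zero under $\Pi_N.$ By \eqref{interp} and Lemma \ref{variance}, the second derivative of its cumulant generating function is everywhere at most $C/\Llo(N).$ Apply Chernoff's bound at finitely many points $t,$ and use \eqref{localholder} and $\|F_x\|_\infty\leq\|F_x^{(k)}\|_\infty.$ For every $\eta>0$ this gives
\begin{equation*}
\Pi_N(\|f-P_\theta\|_\infty>\eta)\leq C_\eta\exp(-c_\eta\Llo(N)),
\end{equation*}
with positive constants that depend on $\eta.$ The weak convergence follows. The oscillation of $\log L_n$ over $\mathcal{X}$ is at most $Cn(1+\sum_iY_i^2),$ and $\E_{f_0}\sum_iY_i^2\leq C.$ If $\Llo(N_n)/n\rightarrow\infty,$ the posterior mass of the event in the last display therefore tends to zero in probability. Taking $\eta$ smaller than the $L_2$-distance from $f_0$ to the polynomials of degree at most $k$ proves inconsistency.
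\end{proof}

\appendix
\section*{Appendix}

We keep the notation of Section \ref{proof}, with $B=1.$ The Kullback--Leibler divergence is $\KL(\nu|\mu)=\int\log(d\nu/d\mu)d\nu.$ The first lemma reduces a small ball estimate to the construction of a measure with a prescribed mean.

\begin{lemma}
\label{convexity}
Let $\mu$ be the uniform distribution on a convex body $K$ in a finite-dimensional space, and let $p$ be a seminorm. Suppose that $K$ can be partitioned into $Q$ Borel sets of $p$-diameter at most $t>0.$ Then for every probability measure $\nu\ll\mu$ with mean $a,$
\begin{equation*}
\mu\{x:p(x-a)\leq t\}\geq Q^{-1}e^{-\KL(\nu|\mu)}.
\end{equation*}
In particular, $\mu(p\leq t)\geq1/Q$ if $K$ is symmetric.
\end{lemma}

\begin{proof}
The function $G(y)=\log\mu\{x:p(x-y)\leq t\}$ is concave by the Brunn--Minkowski inequality. On each set of the partition, $e^G$ is at least the measure of that set. Hence $\int e^{-G}d\mu\leq Q.$ Jensen's inequality and the variational inequality for the Kullback--Leibler divergence give
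\begin{equation*}
-G(a)\leq\int(-G)d\nu\leq\KL(\nu|\mu)+\log\int e^{-G}d\mu.
\end{equation*}
For the last claim take $\nu=\mu.$
\end{proof}

The next lemma is the entropy bound of \cite{kolmogorov61}. We recall the argument, because we need it under a local H\"older condition.

\begin{lemma}
\label{covering}
For $0<h\leq1$ let $\|f\|_{(h)}=\max\{h^{-\beta}\|f\|_\infty,h^{-\gamma}\|f^{(k)}\|_\infty\}.$ Consider the set of $f\in C^k[0,1],$ such that $|f^{(j)}(0)|\leq1$ for $j\leq k,$ and $|f^{(k)}(u)-f^{(k)}(v)|\leq|u-v|^\gamma$ for $|u-v|\leq h.$ For every $\eta>0$ this set can be partitioned into at most $e^{C_\eta/h}$ Borel sets of $\|\cdot\|_{(h)}$-diameter at most $\eta.$
\end{lemma}

\begin{proof}
Let $t=\delta h$ with $0<\delta\leq1.$ Classify $f$ by the integers $\lfloor f^{(j)}(it)/t^{\beta-j}\rfloor$ for $0\leq j\leq k$ and $0\leq i\leq1/t.$ At $i=0$ there are at most $(4t^{-\beta})^{k+1}$ possibilities. On $[it,(i+1)t]\cap[0,1],$ the function $f^{(j)}$ differs from its Taylor polynomial of degree $k-j$ at $it$ by at most $t^{\beta-j}.$ The integers at one node therefore leave a bounded number of possibilities at the next, which bounds the number of classes. For the same reason, the $j$th derivatives of two functions in one class differ by at most $5t^{\beta-j}.$ It remains to choose $\delta$ with $5\delta^\gamma\leq\eta.$
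\end{proof}

In the next two lemmas $1\leq R\leq N$ is an integer, and $j$ runs over the non-negative integers with $2^j\leq R.$ For $1\leq i\leq N$ define the seminorms
\begin{equation*}
p_{ij}(x)=\max\left\{\frac{|x(I)|}{|I|^\gamma}:\ i\in I,\ 2^j\leq|I|<2^{j+1},\ |I|\leq R\right\}.
\end{equation*}
Then $K_R$ is the set where all $p_{ij}$ are at most one.

\begin{lemma}
\label{active}
There is a constant $C_*\geq1,$ depending only on $\gamma,$ such that
\begin{equation*}
\mu_R(p_{ij}>1-\delta)\leq C_*\delta
\end{equation*}
for all $N,R,i,j$ and $0<\delta\leq1/2.$
\end{lemma}

\begin{proof}
For $x\in K_R$ let $y(u)=N^\gamma F_x^{(k)}(u/N)$ be the linear interpolation of the partial sums of $x,$ continued by constants outside $[0,N].$ Consider the function
\begin{equation*}
g_x(t)=2^{-j\gamma}\{y(i+2^jt)-y(i)\},\qquad t\in[-2,2].
\end{equation*}
It vanishes at zero, and $|g_x(t)-g_x(t')|\leq|t-t'|^\gamma$ for $|t-t'|\leq1$ by \eqref{localholder}. So it belongs to a compact subset of $C[-2,2]$ that depends only on $\gamma.$ Also $p_{ij}(x-x')\leq2\|g_x-g_{x'}\|_\infty.$ Thus $K_R$ can be partitioned into $Q$ sets of $p_{ij}$-diameter at most $1/2,$ where $Q$ depends only on $\gamma.$ Lemma \ref{convexity} gives $\mu_R(p_{ij}\leq1/2)\geq1/Q.$

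The function $t\mapsto\log\mu_R(p_{ij}\leq t)$ is concave by the Brunn--Minkowski inequality, and it vanishes at $t=1.$ Hence $\mu_R(p_{ij}\leq1-\delta)\geq Q^{-2\delta}\geq1-2\delta\log Q.$
\end{proof}

\begin{lemma}
\label{tilt}
Let $\gamma<1.$ There are constants $\alpha,C>0,$ depending only on $\gamma,$ with the following property. For every $a\in\mathbb{R}^N$ with $\|a\|_\infty\leq\alpha R^{\gamma-1},$ there is a probability measure $\nu\ll\mu_R$ with mean $a$ and
\begin{equation*}
\KL(\nu|\mu_R)\leq C\,\frac NR\,\Lup(R).
\end{equation*}
\end{lemma}

\begin{proof}
Set
\begin{equation*}
\Sigma=\sum_j2^{j(1/2-\gamma)},\qquad\delta_j=c_0\left\{\frac{2^{j(1/2-\gamma)}}{\Sigma}+\left(\frac{2^j}R\right)^{1-\gamma}\right\}.
\end{equation*}
Since $\gamma<1,$ we can choose $c_0>0,$ depending only on $\gamma,$ so that $\sum_j\delta_j\leq1/(2C_*).$ Let $\alpha=c_0/8.$ The second term in $\delta_j$ ensures that
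\begin{equation}
\label{small}
\frac{2\|a\|_\infty|I|^{1-\gamma}}{\delta_j}\leq\frac12\qquad\text{whenever }|I|<2^{j+1}.
\end{equation}
On $K_R$ define
\begin{equation*}
w_i(x)=1\wedge\min_j\frac{1-p_{ij}(x)}{\delta_j},\qquad\bar w_i=\int w_i\,d\mu_R,\qquad\xi_i(x)=\frac{a_iw_i(x)}{\bar w_i}.
\end{equation*}
We have $0\leq w_i\leq1,$ and $w_i=1$ unless $p_{ij}>1-\delta_j$ for some $j.$ Lemma \ref{active} thus gives $\bar w_i\geq1/2.$ Let $\nu$ be the image of $\mu_R$ under $T(x)=x+\xi(x).$ Since $\mu_R$ is symmetric, $\nu$ has mean $a.$

We check that $T$ maps $K_R$ into itself. Let $|I|\leq R$ and $2^j\leq|I|<2^{j+1}.$ For each $i\in I$ we have $w_i(x)\leq(1-|x(I)|/|I|^\gamma)/\delta_j.$ By \eqref{small},
\begin{equation*}
\Big|\sum_{i\in I}\xi_i(x)\Big|\leq\frac12\left(|I|^\gamma-|x(I)|\right),
\end{equation*}
so $T(x)$ satisfies the constraint for $I.$

The function $w_i$ is the minimum of finitely many distinct affine functions. At almost every $x,$ the $i$th row of the Jacobian matrix $D\xi$ is therefore either zero or equal to
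\begin{equation}
\label{row}
\pm\frac{a_i}{\bar w_i\,\delta_j\,|I|^\gamma}\,\mathbf{1}_I,
\end{equation}
where $\mathbf{1}_I$ is the indicator vector of an interval with $2^j\leq|I|<2^{j+1},$ and $j$ is such that $p_{ij}(x)>1-\delta_j.$ By \eqref{small}, the absolute values of the entries of each row sum to at most $1/2.$ Hence $\xi$ is $1/2$-Lipschitz for the supremum norm, $T$ is injective, and the complex eigenvalues $z_1,\ldots,z_N$ of $D\xi$ satisfy $|z_l|\leq1/2.$ In particular $\det(\mathrm{Id}+D\xi)>0.$ The change of variables formula gives $\nu\ll\mu_R$ and
\begin{equation*}
\KL(\nu|\mu_R)=-\int\log\det(\mathrm{Id}+D\xi)\,d\mu_R.
\end{equation*}
We have $|\log(1+z)-z|\leq|z|^2$ for $|z|\leq1/2.$ By Schur's inequality, $\sum_l|z_l|^2$ is at most the sum $\|D\xi\|_F^2$ of the squared entries of $D\xi.$ Thus
\begin{equation*}
-\log\det(\mathrm{Id}+D\xi)\leq-\tr D\xi+\|D\xi\|_F^2.
\end{equation*}
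The map $\xi$ is even, so $\tr D\xi$ is odd and integrates to zero. The row \eqref{row} has squared Euclidean norm at most $8a_i^22^{j(1-2\gamma)}/\delta_j^2.$ Lemma \ref{active} and the first term in $\delta_j$ now give
\begin{equation*}
\KL(\nu|\mu_R)\leq8C_*\sum_ia_i^2\sum_j\frac{2^{j(1-2\gamma)}}{\delta_j}\leq\frac{8C_*}{c_0}\Sigma^2\sum_ia_i^2\lesssim\frac NR\,\Sigma^2R^{2\gamma-1}.
\end{equation*}
Finally, $\Sigma$ is of order $R^{1/2-\gamma},$ $\log(eR)$ or $1,$ according to whether $\gamma$ is smaller than, equal to or larger than $1/2.$ In each case $\Sigma^2R^{2\gamma-1}\lesssim\Lup(R).$
\end{proof}

\begin{lemma}
\label{approx}
Let $\alpha>0.$ There are constants $C,h_0,\eta>0,$ which may depend on $\alpha,$ such that for all $f_0\in\HH_0$ and $1/N\leq h\leq h_0$ there is $\phi\in\mathcal{S}_N$ with $\|\phi-f_0\|_\infty\leq Ch^\beta$ and the following properties.
\begin{enumerate}[(a)]
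\item If $\gamma<1,$ then $|\phi^{(j)}(0)|\leq1$ for $j\leq k,$ $\|\phi^{(k+1)}\|_\infty\leq\alpha h^{\gamma-1},$ and
\begin{equation*}
|\phi^{(k)}(u)-\phi^{(k)}(v)|\leq|u-v|^\gamma-2\eta h^\gamma
\end{equation*}
for all $u,v\in\{0,1/N,\ldots,1\}$ with $|u-v|\geq h.$
\item If $\gamma=1,$ then $\phi\in\rho'\HH_N,$ where $\rho'=(1+\rho)/2.$
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\beta<1.$ Choose $A$ with $A^{\gamma-1}\leq\alpha\wedge\frac12$ and put $\omega(u)=(u+Ah)^\gamma-(Ah)^\gamma.$ This function is increasing and subadditive, and
\begin{equation*}
u^\gamma-(Ah)^\gamma\leq\omega(u)\leq(\alpha\wedge\tfrac12)h^{\gamma-1}u.
\end{equation*}
The infimal convolution $g(u)=\min_{v\in[0,1]}\{f_0(v)+\omega(|u-v|)\}$ therefore satisfies $f_0-(Ah)^\gamma\leq g\leq f_0$ and $|g(u)-g(v)|\leq\omega(|u-v|).$ The function $u^\gamma-\omega(u)$ is increasing, and it is at least $h^\gamma/2$ at $u=h.$ So the linear interpolant $\phi$ of $g-g(0)+f_0(0)$ has the required properties, with $\eta=1/4.$

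Now let $\beta\geq1$ and fix $\rho_1\in(\rho,\rho').$ There is a smooth, compactly supported kernel $\Phi$ with integral one, vanishing moments of orders $1,\ldots,k,$ and $\rho\int|\Phi|\leq\rho_1.$ To construct it, take a smooth, compactly supported probability density $\Phi_0$ with moments $m_j,$ and smooth, compactly supported functions $\Phi_1,\ldots,\Phi_k$ with $\int t^i\Phi_j(t)dt=1\{i=j\}$ for $0\leq i\leq k.$ Then $\Phi(t)=\Phi_0(t)-\sum_{j=1}^km_jb^{-j-1}\Phi_j(t/b)$ works for large $b.$

Extend $f_0$ to $\mathbb{R}$ by keeping $f_0^{(k)}$ constant on either side of $[0,1].$ For $A\geq1$ let $g$ be the convolution of $f_0$ with $(Ah)^{-1}\Phi(\cdot/(Ah)).$ The $\gamma$-H\"older constant of $g^{(k)}$ is at most $\rho_1.$ The usual kernel estimates give
\begin{equation*}
\|(g-f_0)^{(j)}\|_\infty\leq C(Ah)^{\beta-j},\quad j\leq k,\qquad\|g^{(k+l)}\|_\infty\leq C(Ah)^{\gamma-l},\quad l=1,2,
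\end{equation*}
with $C$ independent of $A.$ Spline quasi-interpolation \citep{deboor73} provides $\phi\in\mathcal{S}_N,$ such that on $[0,1]$ and for $0\leq j\leq k+1,$
\begin{equation*}
\|(g-\phi)^{(j)}\|_\infty\leq CN^{j-k-2}\|g^{(k+2)}\|_\infty\leq CA^{\gamma-2}h^{\beta-j}.
\end{equation*}
If $\gamma<1,$ it follows that $\|\phi^{(k+1)}\|_\infty\leq CA^{\gamma-1}h^{\gamma-1}$ and
\begin{equation*}
|\phi^{(k)}(u)-\phi^{(k)}(v)|\leq\rho_1|u-v|^\gamma+CA^{\gamma-2}h^\gamma.
\end{equation*}
For large $A$ this gives the last two claims of (a), with $\eta=(1-\rho_1)/4.$ If $\gamma=1,$ then $\|\phi^{(k+1)}\|_\infty\leq\rho_1+C/A\leq\rho'$ for large $A.$ With $A$ fixed, in both cases $\|\phi-f_0\|_\infty\leq Ch^\beta,$ and $|\phi^{(j)}(0)|\leq\rho+Ch^\gamma\leq\rho'$ for $j\leq k$ if $h_0$ is small.
\end{proof}

An exponential tilt of $\mu_N$ is a probability measure with $\mu_N$-density proportional to $\exp(\sum_iz_ix_i)$ for some $z\in\mathbb{R}^N.$

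\begin{lemma}
\label{variance}
Let $\gamma\geq1/2.$ For every $N,$ every exponential tilt of $\mu_N,$ every $r\geq1$ and every interval with $|I|\leq r,$
\begin{equation*}
\Var x(I)\leq C\,r^{2\gamma}/\Llo(r).
\end{equation*}
\end{lemma}

\begin{proof}
We use the FKG inequality in the following form \citep{karlin80}. If a probability density $q$ on $\mathbb{R}^N$ satisfies $q(y\vee y')q(y\wedge y')\geq q(y)q(y'),$ with coordinatewise maximum and minimum, then bounded, coordinatewise non-decreasing functions have non-negative covariance under $q.$

Let $I=\{a+1,\ldots,b\}$ and $I'=\{b+1,\ldots,d\}$ be adjacent intervals. Pass to the coordinates $(y_i)_{0\leq i\leq N,\,i\neq b},$ defined by $y_b=0$ and $y_i-y_{i-1}=x_i.$ The set $K_N$ becomes $\{y:|y_i-y_l|\leq|i-l|^\gamma\text{ for all }i,l\},$ which is closed under coordinatewise maxima and minima. The density is log-linear on this set, so the FKG inequality applies. Since $x(I)=-y_a$ and $x(I')=y_d,$ it gives
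\begin{equation}
\label{negative}
\Cov\big(g_1(x(I)),g_2(x(I'))\big)\leq0
\end{equation}
whenever $g_1$ and $g_2$ are non-decreasing on the ranges of their arguments. In particular, the variance is subadditive over adjacent intervals. As $|x_i|\leq1,$ we get $\Var x(I)\leq|I|.$ This proves the lemma for $\gamma>1/2.$

Let $\gamma=1/2.$ Denote by $u_j$ the supremum of $2^{-j}\Var x(I)$ over all $N,$ all tilts and all $I$ with $|I|=2^j.$ By subadditivity, $1\geq u_0\geq u_1\geq\cdots>0.$ Fix $J\geq2$ and put $\lambda=16/u_J$ and $l=\lceil\log_2(4\lambda^2)\rceil.$ We claim that
\begin{equation}
\label{decrement}
u_{j-l}-u_j\geq e^{-3\lambda}\qquad\text{for }l\leq j\leq J.
\end{equation}

Take $N,$ a tilt and an interval with $|I|=2^j,$ for which $v=2^{-j}\Var x(I)$ is at least $3u_j/4.$ Then $v\geq12/\lambda.$ Split $I$ into consecutive intervals $I_1,\ldots,I_m$ of equal length, where $m=2^l,$ and let
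\begin{equation*}
Z_i=2^{-j/2}\{x(I_i)-\E x(I_i)\},\qquad S_i=Z_1+\cdots+Z_i,\qquad\kappa_i=\frac{\E e^{\lambda S_i}}{\prod_{i'\leq i}\E e^{\lambda Z_{i'}}}.
\end{equation*}
The constraints defining $K_N$ give $|S_i|\leq2$ and $|Z_i|\leq2^{1-l/2}\leq1/\lambda.$ We have $e^z\geq1+z+z^2/3$ for $|z|\leq1,$ and $1+t/3\geq e^{t/4}$ for $0\leq t\leq1.$ Hence $\E e^{\lambda Z_i}\geq\exp(\lambda^2\Var Z_i/4).$ Since $\sum_i\Var Z_i\geq v,$
\begin{equation*}
\kappa_m\leq\exp(2\lambda-\lambda^2v/4)\leq e^{-\lambda}\leq1/2.
\end{equation*}
On the other hand, $t\mapsto\lambda e^{2\lambda}t-e^{\lambda t}$ is non-decreasing for $t\leq2,$ and $t\mapsto\lambda et-e^{\lambda t}$ is non-decreasing for $t\leq1/\lambda.$ Two applications of \eqref{negative} give
\begin{equation*}
0\leq-\Cov\left(e^{\lambda S_{i-1}},e^{\lambda Z_i}\right)\leq-\lambda^2e^{2\lambda+1}\Cov(S_{i-1},Z_i).
\end{equation*}
The middle expression equals $\kappa_{i-1}-\kappa_i$ times the denominator of $\kappa_i,$ and that denominator is at least one. Summing over $i=2,\ldots,m$ and using $\kappa_1=1,$ we obtain
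\begin{equation*}
\frac12\leq1-\kappa_m\leq\frac{\lambda^2e^{2\lambda+1}}2\Big(\sum_i\Var Z_i-v\Big)\leq\frac{\lambda^2e^{2\lambda+1}}2(u_{j-l}-v).
\end{equation*}
Now $v$ can be taken arbitrarily close to $u_j,$ and $\lambda^2e^{2\lambda+1}\leq e^{3\lambda}$ because $\lambda\geq16.$ This proves \eqref{decrement}.

Summing \eqref{decrement} over the multiples of $l$ up to $J$ gives $\lfloor J/l\rfloor\leq e^{3\lambda}.$ Thus $J\leq l(e^{3\lambda}+1)\leq e^{4\lambda},$ that is, $u_J\leq64/\log J.$ An interval with $|I|\leq r$ splits into consecutive intervals whose lengths are distinct powers of two. By subadditivity,
\begin{equation*}
\Var x(I)\leq\sum_{2^j\leq r}2^ju_j\lesssim\sum_{2^j\leq r}\frac{2^j}{\log(j+2)}\lesssim\frac r{\log\log(16r)}.\qedhere
\end{equation*}
\end{proof}

\end{document}
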